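# Asymptotically exact nonparametric testing in norms weaker than the sup-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $f$ is observed in Gaussian white noise of level $\varepsilon\to0$. We test $f\equiv0$ against the functions of a given Hölder or Sobolev class that satisfy $\varphi(f)\ge r$. When $\varphi$ is the sup-norm, Lepski and Tsybakov showed that a single bump determines the exact separation radius and that thresholding a kernel estimator attains it. We determine how far these two facts extend. We find the exact radius for every rearrangement invariant norm with a slowly varying fundamental function. This covers the exponential Orlicz norms and $\mathbf L_q$ with $q\to\infty$, but not fixed finite $q$.

On the Sobolev classes a single bump remains least favourable. On the Hölder class of order $\beta$, for $\mathbf L_q$ with $q=2x\beta^{-1}\ln(1/\varepsilon)$, this is so if and only if $x\ge x_1\approx0.1867$. Tests that scan a family of linear statistics of Gaussian width $\varepsilon^{-o(1)}$ attain the radius if and only if $x\ge x_2\approx0.2036$. On the same class, for the Orlicz norm generated by $\exp(|f|^k)$, such tests attain the exact constant if $k\beta/(2\beta+1)>1/2$, and miss even the rate if $k\beta/(2\beta+1)<1/2$.

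## 1. Introduction

Suppose that we observe
$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le1,\tag{1}$$
where $W$ is a Wiener process and $\varepsilon\to0$. We wish to decide between $H_0$: $f=0$ on $[0,1]$ and
$$H_1:\quad f\in\Lambda(r)=\{f\in\mathcal F:\ \varphi(f)\ge r\}.$$
Here $\varphi$ is a norm of the restriction of $f$ to $[0,1]$, and $\mathcal F=\mathcal F(\beta,L,p)$ is a known class of functions on $\mathbf R$.

* For $p=\infty$ and $\beta>0$ it is the Hölder class, given by $|f^{(l)}(t)-f^{(l)}(t')|\le L|t-t'|^{\beta-l}$, where $l$ is the largest integer strictly below $\beta$.
* For $1\le p<\infty$ and integer $\beta>1/p$ it is the Sobolev class, given by absolute continuity of $f^{(\beta-1)}$ and $\|f^{(\beta)}\|_{\mathbf L_p(\mathbf R)}\le L$.

The error of a test $T$ against a set $\Lambda$ is
$$\mathrm{err}(T,\Lambda)=\mathbf P_0(T=1)+\sup_{f\in\Lambda}\mathbf P_f(T=0).\tag{2}$$
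We call $r_\varepsilon$ the **exact separation radius** if, for every $\delta\in(0,1)$,
$$\inf_T\mathrm{err}\big(T,\Lambda((1+\delta)r_\varepsilon)\big)\to0,\qquad \liminf_{\varepsilon\to0}\,\inf_T\mathrm{err}\big(T,\Lambda((1-\delta)r_\varepsilon)\big)\ge1 .$$
It is the product of the minimax rate of testing and the exact separation constant.

Put $\alpha=\beta-1/p$, and let
$$g^*(0)=\sup\{g(0):\ \|g\|_{\mathbf L_2(\mathbf R)}\le1,\ g\in\mathcal F(\beta,1,p)\}\tag{3}$$
be the value of the optimal recovery problem. Extending Lepski (1993), Lepski and Tsybakov (2000) proved that the exact radius for the sup-norm is
$$A_\varepsilon=C^*_\infty h_\varepsilon^\alpha,\qquad h_\varepsilon=\Big(\varepsilon^2\ln\frac1\varepsilon\Big)^{\frac1{2\alpha+1}},\qquad C^*_\infty=g^*(0)L^{\frac1{2\alpha+1}}\Big(\frac4{2\alpha+1}\Big)^{\frac\alpha{2\alpha+1}}.\tag{4}$$
Their solution has three features. The least favourable signal is one bump at an unknown place. The optimal test thresholds the maximum of a linear estimator. For $p=\infty$ the constant equals the estimation constant of Korostelev (1993) and Donoho (1994). In $\mathbf L_q$ with fixed finite $q$, by contrast, testing and estimation already differ in rate (Ingster (1993), Ingster and Suslina (2003)). We study the norms between these two cases and locate the point at which each of the three features is lost.

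The other closely related work concerns sparse Gaussian mixtures. Their detection boundary is due to Ingster (1997). Donoho and Jin (2004) attained it by counting exceedances, and computed the weaker boundary of the coordinatewise maximum. Kou and Walther (2022) obtained analogues for signals made of many constant blocks, including the boundary of a penalized scan of the type introduced by Dümbgen and Spokoiny (2001). We use both boundary curves and the counting idea. Orlicz norms appear in Mies (2026), where they serve to build test statistics.

To our knowledge, two things are new here. The first is an asymptotically exact envelope for the decreasing rearrangement of an undetectable Hölder function. It gives the exact radius for all the norms considered at once. The second is a lower bound for *every* scan of subpolynomial Gaussian width, whatever its linear statistics and thresholds.

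## 2. Main results

Write $m_f(y)=\mathrm{mes}\{t\in[0,1]:|f(t)|\ge y\}$. A norm $\varphi$ on $\mathbf L_\infty[0,1]$ is **rearrangement invariant** if $m_f\le m_g$ implies $\varphi(f)\le\varphi(g)$. Its fundamental function is $\chi(u)=\varphi(\mathbf 1_{[0,\min(u,1)]})$. The norm may depend on $\varepsilon$. We assume that
$$\chi_\varepsilon(2u)/\chi_\varepsilon(u)\to1\quad\text{as }(\varepsilon,u)\to(0,0).\tag{S}$$

Consider first the Hölder class. Put
$$\theta=\frac\beta{2\beta+1},\qquad\lambda=\frac2{2\beta+1}\ln\frac1\varepsilon,\qquad b=\sqrt{2\lambda}.$$
An extremal bump with signal-to-noise ratio $\mu>0$ has scale and height
$$h(\mu)=(\mu/L)^{\frac2{2\beta+1}}e^{-\lambda},\qquad a(\mu)=g^*(0)Lh(\mu)^\beta=g^*(0)L^{1-2\theta}(\varepsilon\mu)^{2\theta}.\tag{5}$$
In particular $a(b)=A_\varepsilon$. For $0\le\mu\le b$ let
$$J(\mu)=\lambda-\frac{(b-\mu)^2}2,\qquad I(\mu)=\begin{cases}(\lambda+\mu^2)/2,&\mu\le b/2,\\ J(\mu),&\mu\ge b/2.\end{cases}\tag{6}$$
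These are reparametrizations of the boundary of the maximum and of Ingster's boundary, respectively. Note that $I-J=(\mu-b/2)^2$ on $[0,b/2]$. Define a nonincreasing function on $[0,1]$ by
$$R_\varepsilon(u)=\begin{cases}A_\varepsilon,&u\le e^{-\lambda},\\ a(\mu),&u=e^{-I(\mu)},\quad 0<\mu<b,\\ 0,&u\ge e^{-\lambda/2}.\end{cases}\tag{7}$$

**Theorem 1.** *Let $p=\infty$, $\beta>0$, and let $\varphi_\varepsilon$ be rearrangement invariant norms satisfying (S). Then the exact separation radius is $\varphi_\varepsilon(R_\varepsilon)$.*

**Remark 1.** For given $\delta$ and a given error tolerance, neither the test nor the prior in the proof depends on the norm. The prior carries bumps of many heights simultaneously.

A **scan test** is a test of the form
$$T=\mathbf 1\Big\{\varepsilon^{-1}\!\int v\,dY>c_v\ \text{ for some }v\in\mathcal V\Big\},\tag{8}$$
where $\mathcal V$ is a countable set of unit vectors of $\mathbf L_2[0,1]$ and the $c_v$ are real numbers. Its **width** is $w=\mathbf E\sup_{v\in\mathcal V}|\int v\,dW|$. A union of scan tests is a scan test, and widths are subadditive.

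Tests that threshold the sup-norm of kernel estimators, like that of Lepski and Tsybakov, are scan tests of logarithmic width. A family of $N$ statistics has $w\le\sqrt{2\ln 2N}$. Part (ii) below therefore allows a number of statistics that is exponential in a power of $1/\varepsilon$.

**Theorem 2.** *Let $p=\infty$, $\beta>0$ and $0<\delta<1$.*

*(i) There are scan tests of width $O(\lambda)$ whose error tends to $0$ against the set of all $f\in\mathcal F$ such that*
$$\|f\|_\infty\ge(1+\delta)A_\varepsilon\quad\text{or}\quad m_f\big((1+\delta)a(\mu)\big)\ge\lambda^5e^{-J(\mu)}\ \text{ for some }\mu\in[1/\lambda,b].$$

*(ii) For each $s\in(0,1]$ there is $c_0>0$ such that all scan tests $T_\varepsilon$ of width at most $\varepsilon^{-c_0}$ satisfy*
$$\liminf_{\varepsilon\to0}\mathrm{err}\Big(T_\varepsilon,\big\{f\in\mathcal F:\ m_f\big((1-\delta)a(sb)\big)\ge e^{-J(sb)}\big\}\Big)\ge1 .$$

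We say that $r_\varepsilon$ is *attained by scans* if, for each $\delta>0$, some scan tests of width $\varepsilon^{-o(1)}$ have error tending to $0$ against $\Lambda((1+\delta)r_\varepsilon)$.

**Corollary 1.** *Let $p=\infty$, fix $k\ge1$, and let $\varphi(f)=\inf\{c>0:\int_0^1\exp(|f/c|^k)\le2\}$. Put $\kappa=k\theta$ and $G(\kappa)=2^{1-\kappa}\kappa^\kappa(1-\kappa)^{1-\kappa}$, and let $\kappa_0\approx0.2271$ be the root of $G=1$ in $(0,1/3)$. The exact radius is*
$$r_\varepsilon=C^*_\infty\Big(\frac{(2\beta+1)\Gamma}2\Big)^{1/k}\varepsilon^{2\theta}\Big(\ln\frac1\varepsilon\Big)^{\theta-1/k},\qquad\Gamma=\begin{cases}1,&\kappa\ge\kappa_0,\\ G(\kappa)>1,&\kappa<\kappa_0.\end{cases}$$
*If $\kappa>1/2$, it is attained by scans. If $\kappa<1/2$, scan tests of width $\varepsilon^{-o(1)}$ have asymptotic error at least $1$ against $\Lambda(Cr_\varepsilon)$ for every constant $C$.*

We make no claim about scans at $\kappa=1/2$. For the sub-Gaussian norm, $k=2$, scans attain the exact constant when $\beta>1/2$ and miss the rate when $\beta<1/2$. For $k=1$ they miss the rate for every $\beta$.

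**Corollary 2.** *Let $p=\infty$ and $\varphi_\varepsilon=\|\cdot\|_{\mathbf L_q[0,1]}$, where $q=q_\varepsilon\to\infty$ at any speed. Put $x=\theta q/\lambda=\beta q/(2\ln(1/\varepsilon))$, and let $x_1\approx0.1867$ be the root of $xe^{1/(2x)}=e$ in $(0,1/4)$. The exact radius is*
$$r_\varepsilon=\begin{cases}A_\varepsilon\,\varepsilon^{\frac2{(2\beta+1)q}},&x\ge x_1,\\[2pt] g^*(0)L^{1-2\theta}\big(2\theta q\varepsilon^2/e\big)^\theta\,\varepsilon^{\frac1{(2\beta+1)q}},&x\le x_1.\end{cases}$$
*For fixed $x\in(0,\infty)$, it is attained by scans if and only if*
$$x\ge x_2=\max_{0<s<1}\frac{(1-s)^2}{2\ln(1/s)}\approx0.2036 .$$

A single bump gives the lower bound $A_\varepsilon\chi_\varepsilon(h_\varepsilon)$. In Corollary 1 this bound is exact precisely when $\kappa\ge\kappa_0$. In Corollary 2, with $x$ fixed, it is exact precisely when $x\ge x_1$. On the Sobolev classes there is no such transition.

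**Theorem 3.** *Let $1\le p<\infty$, let $\beta>1/p$ be an integer, and let $\varphi_\varepsilon$ be rearrangement invariant norms satisfying (S). Then the exact separation radius is $A_\varepsilon\chi_\varepsilon(h_\varepsilon)$.*

The third feature, equality of the testing and estimation constants, is treated in Section 5.3. In the setting of Corollary 2 with fixed $x$, it holds if and only if $x\ge1$.

## 3. Preliminary lemmas

Except in the proof of Theorem 3, $p=\infty$ from now on. We fix $\delta\in(0,1)$ and take $\varepsilon$ small. The letter $c$ denotes varying positive constants that do not depend on $\varepsilon$, $\mu$, $f$, or the parameter $\nu$ of Section 4. We drop the index $\varepsilon$ from $\varphi$, $\chi$ and $R$.

Let $\xi\sim\mathcal N(0,1)$ have distribution function $\Phi$, and put $\bar\Phi=1-\Phi$. We use freely the bounds
$$\frac{c\,e^{-z^2/2}}{1+z}\le\bar\Phi(z)\le\frac{e^{-z^2/2}}2\ \ (z\ge0),\qquad a((1+\delta)\mu)\le(1+\delta)a(\mu),\qquad h(\mu)\le c(1+\mu^2)e^{-\lambda}.$$
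Since $I'(\mu)=\min(\mu,b-\mu)$, we also have
$$I(\mu')-I(\mu)\ge(\mu'-\mu)^2/4,\qquad0\le\mu\le\mu'\le b.\tag{9}$$

### 3.1. Properties of the norms

By (S), $\chi(Nu_\varepsilon)\sim\chi(u_\varepsilon)$ whenever $N>0$ is fixed and $u_\varepsilon\to0$. Moreover, for each $\eta>0$ and all small $\varepsilon$,
$$\chi(Nu)\le c_\eta N^\eta\chi(u),\qquad N\ge1,\ u>0.\tag{10}$$
To see this, iterate $\chi(2u)\le2^\eta\chi(u)$, which holds below some $u_0>0$, and use $\chi(1)\le\lceil1/u_0\rceil\chi(u_0)$.

For each fixed $\mu$,
$$\varphi(R)\ge a(\mu)\chi(e^{-(\lambda+\mu^2)/2})\sim\mu^{2\theta}a(1)\chi(e^{-\lambda/2}).$$
As $\mu$ is arbitrary,
$$a(1)\chi(e^{-\lambda/2})=o(\varphi(R)).\tag{11}$$

### 3.2. Kernels and bumps

For a compactly supported kernel with $\int K=1$, let $B(K)=\sup\{|\int Kg-g(0)|:g\in\mathcal F(\beta,1,\infty)\}$. We take two facts from Lepski and Tsybakov (2000, Lemmas 1 and 2). There are such kernels with $\|K\|_2+B(K)$ arbitrarily close to $g^*(0)$. The supremum (3) is unchanged if $g$ is required to have compact support.

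**Lemma 1.** *(a) There is a smooth kernel $K$, supported in some $[-D,D]$, with $\int K=1$ and*
$$\|K\|_2\le2\theta(1+\delta)g^*(0),\qquad B(K)\le(1-2\theta)(1+\delta)g^*(0).$$

*(b) There is $g\in\mathcal F(\beta,1,\infty)$, supported in some $[-d,d]$, with $\|g\|_2=1$ and $g\ge g^*(0)/(1+\delta)$ on an interval of length $d_0>0$.*

*Proof.* (a) Start from a kernel with $\|K\|_2+B(K)<(1+\delta)g^*(0)$. Convolve it with a smooth, compactly supported kernel of order $l$ and bandwidth $\tau$. This increases $B$ by at most $c\|K\|_1\tau^\beta$, and the $\mathbf L_2$ norm converges as $\tau\to0$. Hence the inequality persists for small $\tau$.

A dilation by $\tau$ multiplies the two terms by $\tau^{-1/2}$ and $\tau^\beta$. The dilation that minimizes their sum gives $\|K\|_2=2\beta B(K)$, and (a) follows.

(b) Take a compactly supported $g$ that is admissible in (3) and has $g(0)>g^*(0)/(1+\delta)$. Stretch it until $\|g\|_2=1$. Stretching does not increase the Hölder constant. ∎

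Let $\gamma=\beta-l$. A *cell of level $\mu$* is a subinterval of $[0,1]$ of length $2d(1+2^{1/\gamma})h$, where $h=h(\mu)$. If $t_0$ is its centre, its *bump* is $Lh^\beta g((t-t_0)/h)$. The bump has $\mathbf L_2$ norm $\varepsilon\mu$, and it is at least $a(\mu)/(1+\delta)$ on an interval of length $d_0h$.

**Lemma 2.** *A finite combination of the bumps of disjoint cells, of arbitrary levels and with coefficients in $[-1,1]$, belongs to $\mathcal F$.*

*Proof.* Each bump is in $\mathcal F$. It therefore suffices to consider points $t,t'$ in the supports of two different bumps, of scales $h$ and $h'$. The $l$-th derivative of a bump vanishes at the ends of its support, so $|f^{(l)}(t)|\le L(dh)^\gamma$ and $|f^{(l)}(t')|\le L(dh')^\gamma$. On the other hand, $|t-t'|^\gamma\ge2d^\gamma(h+h')^\gamma$. ∎

### 3.3. Kernel statistics

For $h=h(\mu)$ and $t\in S_\mu=[Dh,1-Dh]$, put
$$\hat f_\mu(t)=\frac1h\int K\Big(\frac{u-t}h\Big)dY(u),\qquad Z_\mu(t)=\frac{\sqrt h\,\hat f_\mu(t)}{\varepsilon\|K\|_2},\qquad X_\mu=Z_\mu-\mathbf E_fZ_\mu.$$
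The process $X_\mu$ is smooth, stationary and Gaussian, with unit variance. The bias of $\hat f_\mu$ is at most $Lh^\beta B(K)$, and $\varepsilon/\sqrt h=Lh^\beta/\mu$. Lemma 1 therefore gives, for $f\in\mathcal F$ and $t\in S_\mu$,
$$|\hat f_\mu(t)-f(t)|\le(1+\delta)a(\mu)\big(1-2\theta+2\theta|X_\mu(t)|/\mu\big),\tag{12}$$
$$|f(t)|\ge(1+\delta)a(\mu)\ \Longrightarrow\ |\mathbf E_fZ_\mu(t)|\ge\mu.\tag{13}$$
By Rice's formula (Leadbetter, Lindgren and Rootzén (1983)), on an interval of length $H$,
$$\mathbf P(\sup|X_\mu|>z)\le c(1+H/h)e^{-z^2/2},\qquad z\ge0.\tag{14}$$

Consider the occupation time $V_{\mu,z}=\mathrm{mes}\{t\in S_\mu:|Z_\mu(t)|>z\}$. Values of $Z_\mu$ more than $2Dh$ apart are independent, so
$$\mathbf{Var}_fV_{\mu,z}\le4Dh\,\mathbf E_fV_{\mu,z}.\tag{15}$$
The probability $\mathbf P(|\xi+m|>z)$ increases with $|m|$. Hence, if $m_f((1+\delta)a(\mu))\ge u\ge4Dh$, then (13) yields
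$$\mathbf E_fV_{\mu,z}\ge\frac u2\bar\Phi(z-\mu),\qquad\mathbf E_fV_{\mu,z}-\mathbf E_0V_{\mu,z}\ge\frac u2\big[\mathbf P(|\xi+\mu|>z)-\mathbf P(|\xi|>z)\big].\tag{16}$$

**Lemma 3.** *(a) If $\mu\to\infty$ and $\mu\le2b$, there is a kernel estimator $\tilde f$ whose sup-norm error on $[0,1]\setminus S_\mu$ is $o(a(\mu))$ in probability, uniformly over $\mathcal F$.*

*(b) There is a scan test $T^\infty$ of width $O(\sqrt\lambda)$ whose error tends to $0$ against $\{f\in\mathcal F:\|f\|_\infty\ge(1+\delta)^2A_\varepsilon\}$.*

*Proof.* (a) Use smooth one-sided kernels of order $l$ with bandwidth $h(\sqrt\mu)$. The bias is $O(a(\sqrt\mu))$, and the standard deviation is $O(a(\sqrt\mu)/\sqrt\mu)$. Each boundary interval is at most $D\mu$ bandwidths long. By (14) for these kernels, with $z=\sqrt\mu$, the error is $O(a(\sqrt\mu))=o(a(\mu))$ with probability tending to one.

(b) Take $\mu=(1+\delta)b$. Reject if $\sup_{S_\mu}|Z_\mu|>b$, or if $|\tilde f|>A_\varepsilon/2$ somewhere in $[0,1]\setminus S_\mu$. The level tends to zero by (a) and (14), since $e^{-\lambda}/h(\mu)\to0$. The power follows from (a) and (13). Integrating (14) bounds the width. ∎

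### 3.4. Sparse mixtures

Let $Q_{\mu,\rho}$ be the law of $\mu\sigma+\xi$. Here $\sigma$ is independent of $\xi$, takes each of the values $\pm1$ with probability $\rho/2$, and is zero otherwise. The next lemma is a standard Hellinger computation; compare Cai and Wu (2014).

**Lemma 4.** *If $0<\mu\le b$ and $\rho e^{I(\mu)}\le1$, the squared Hellinger distance between $Q_{\mu,\rho}$ and $\mathcal N(0,1)$ is at most $4\rho e^{I(\mu)-\lambda}$.*

*Proof.* The squared distance is $\mathbf E(\sqrt{1+\rho(U-1)}-1)^2$, where $U=e^{-\mu^2/2}\cosh\mu\xi$. We use $(\sqrt{1+v}-1)^2\le\min(v^2,|v|)$.

If $\mu\le b/2$, this gives the bound $\rho^2e^{\mu^2}=\rho^2e^{2I(\mu)-\lambda}$. If $\mu>b/2$, then
$$\mathbf E[(U-1)^2;|\xi|\le b]\le1+e^{\mu^2}\bar\Phi(2\mu-b)\le2e^{2I(\mu)-\lambda},$$
$$\mathbf E[|U-1|;|\xi|>b]\le2\mathbf P(|\xi+\mu|>b)\le2e^{I(\mu)-\lambda}.$$
Multiply these by $\rho^2$ and $\rho$, respectively, and add. ∎

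The following lemma is the key to Theorem 2. It has $J$ in place of $I$, so it applies also to mixtures that are far from the null in total variation.

**Lemma 5.** *Let $0<\mu\le b$ and $0<\omega=\rho e^{J(\mu)}\le1$. Let $e_1,\dots,e_M$ be orthonormal in $\mathbf L_2[0,1]$. Let $\bar{\mathbf P}$ be the law of $Y$ when $f=\varepsilon\mu\sum\sigma_ie_i$, with $\sigma_i$ independent copies of $\sigma$. Then every scan test of width $w$ satisfies*
$$\bar{\mathbf P}(T=1)\le\mathbf P_0(T=1)+2Me^{-\lambda}+5(1+w)\omega^{1/3}.$$

*Proof. Step 1: a quantile coupling.* Let $y_i$ be independent with law $Q_{\mu,\rho}$, and let $\bar Q$ be the upper tail of this law. Define $\zeta_i=\zeta(y_i)$ by $\bar\Phi(\zeta(y))=\bar Q(y)$. Then the $\zeta_i$ are standard normal, and the map $\zeta$ is odd.

For $y\ge0$ we have $0\le\bar Q(y)-\bar\Phi(y)\le\rho\bar\Phi(y-\mu)$. Therefore $0\le\zeta(y)\le y$, and
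$$y-\zeta(y)\le\rho\,\bar\Phi(y-\mu)/\Phi'(y)\le\sqrt{2\pi}\,\omega,\qquad0\le y\le b.\tag{17}$$
For the last inequality, note that $e^{y^2/2}\bar\Phi(y-\mu)$ is at most $e^{\mu^2/2}$ when $y\le\mu$, and at most $e^{\mu y-\mu^2/2}$ when $y\ge\mu$. Both are at most $e^{J(\mu)}$. Also,
$$\mathbf P(\max_i|y_i|>b)\le Me^{-\lambda}(1+\omega)\le2Me^{-\lambda}.$$

*Step 2: the effect on the scan.* Write $v=\sum v_ie_i+v^\perp$, with $v^\perp$ orthogonal to the $e_i$. With $W$ independent of the $y_i$, put
$$X_v^1=\sum v_iy_i+\int v^\perp dW,\qquad X_v^0=\sum v_i\zeta_i+\int v^\perp dW.$$
These processes have the laws of the statistics in (8) under $\bar{\mathbf P}$ and $\mathbf P_0$, respectively.

The variables $\Delta_i=(y_i-\zeta_i)\mathbf 1\{|y_i|\le b\}$ are independent and symmetric, and they are bounded by (17). Condition on their moduli, apply the contraction principle, and compare Rademacher with Gaussian sums (Ledoux and Talagrand (1991, Chapter 4)). This gives
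$$\mathbf E\sup_v\Big|\sum v_i\Delta_i\Big|\le\sqrt{2\pi}\,\omega\sqrt{\pi/2}\;\mathbf E\sup_v\Big|\sum v_i\zeta_i\Big|\le\pi\omega w,$$
where the last step is Jensen's inequality.

Put $t=\omega^{2/3}$ and $N=\omega^{-1/3}$. By Markov's inequality, outside an event of probability at most $2Me^{-\lambda}+5w\omega^{1/3}$ we have
$$\sup_v|X_v^1-X_v^0|\le t,\qquad\sup_v|X_v^0|\le N.$$
Suppose that these bounds hold, that $X^1$ leads to rejection, and that $X^0$ does not. Then
$$S:=\sup\{X_v^0-c_v:\ c_v\le N+1\}\in(-t,0].$$

*Step 3: anti-concentration.* It remains to show that $\mathbf P(-t<S\le0)\le t(N+2)$, which is at most $3\omega^{1/3}$. The argument is that of Nazarov (2003) and Chernozhukov, Chetverikov and Kato (2015).

By Fatou's lemma we may assume that the family is finite. Order it, and let $E_v$ be the event that $v$ is the first maximizer. All variances equal one, so the regression coefficients on $X^0_v$ are at most one. Consequently $G_v(z)=\mathbf P(E_v\mid X_v^0=z)$ is nondecreasing. Thus $G_v(z)\bar\Phi(z)\le\mathbf P(E_v)$, and
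$$G_v(z)\Phi'(z)\le(1+\max(z,0))\,\mathbf P(E_v).$$
Integrate over $z\in(c_v-t,c_v]$ and sum over $v$. ∎

## 4. Proofs of Theorems 1–3

Put $\mu_j=b(1+\delta)^{-j}$. Let $\nu$ be a large fixed number, and let $\mathcal G=\{\mu_j:\ j\ge1,\ \mu_j\ge\nu\}$. This grid has $O(\ln\lambda)$ points, and $\sum_{\mu\in\mathcal G}\mu^{-1}\le c/\nu$. We let $\varepsilon\to0$ first and $\nu\to\infty$ afterwards. Since $\delta$ is arbitrary, fixed powers of $1+\delta$ are harmless.

### Proof of Theorem 1: the upper bound

The test is the union of $T^\infty$ and two families of tests. Each member of these families rejects when $V_{\mu,z}-\mathbf E_0V_{\mu,z}>\tau$. Below, $h=h(\mu)$ and $\Delta=\mathbf E_fV_{\mu,z}-\mathbf E_0V_{\mu,z}$.

*High levels.* For $\mu=\mu_j\in\mathcal G$ take
$$z=\min(2\mu,b),\qquad\tau=\mu\big(4Dhe^{-z^2/2}\big)^{1/2}.$$
By (15) and Chebyshev's inequality, the level is at most $\mu^{-2}$.

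Suppose that $m_f((1+\delta)a(\mu_j))\ge u:=e^{-I(\mu_{j+1})}$. By (9), $u\ge e^{-I(\mu)+\delta^2\mu^2/16}$, which exceeds $4Dh$ when $\nu$ is large. Since $\mu\le z\le2\mu$, (16) gives
$$\Delta\ge\frac u2\big[\bar\Phi(z-\mu)-e^{-z^2/2}\big]\ge cu\mu^{-1}e^{-(z-\mu)^2/2}.$$
We have $\tau\le c\mu^2e^{-\lambda/2-z^2/4}$. For both possible values of $z$,
$$\lambda/2+z^2/4-(z-\mu)^2/2=I(\mu).$$
Hence $\Delta/\tau\ge c\mu^{-3}e^{\delta^2\mu^2/16}\ge2$. By (15), the probability of acceptance is at most
$$\frac{16Dh(e^{-z^2/2}+\Delta)}{\Delta^2}\le\mu^{-2}+\frac{8Dh}\tau\le\mu^{-2}+\frac{c(he^\lambda)^{1/2}}\mu\le c\nu^{-2\theta}.$$

*Low levels.* For $\mu=2^{-j}$, $j\ge0$, take $z=1$ and $\tau=\nu\mu^{-1}(4Dh)^{1/2}$. The level is at most $\mu^2/\nu^2$.

For $\mu\le1$ and $z=1$, the bracket in (16) is at least $c\mu^2$. So $m_f((1+\delta)a(\mu))\ge\nu^2\mu^{-3}e^{-\lambda/2}$ implies $\Delta\ge c\nu^2\mu^{-1}e^{-\lambda/2}\ge2\tau$. The probability of acceptance is then at most $4Dh/\tau^2\le\nu^{-2}$.

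*Conclusion.* The combined test has error at most $c\nu^{-2\theta}+o(1)$ against all $f\in\mathcal F$, except those that satisfy every one of the inequalities
$$\|f\|_\infty<(1+\delta)^2A_\varepsilon,\qquad m_f((1+\delta)a(\mu_j))<e^{-I(\mu_{j+1})}\quad(\mu_j\in\mathcal G),\tag{18}$$
$$m_f((1+\delta)a(2^{-j}))<\nu^28^je^{-\lambda/2}\quad(j\ge0).\tag{19}$$
We bound the norm of such an $f$. Let $\mu\ge\nu$. If $\mu>\mu_2$, then $m_f((1+\delta)^4a(\mu))=0$. Otherwise $\mu_{j+2}<\mu\le\mu_{j+1}$ for some $\mu_j\in\mathcal G$, and (18) gives $m_f((1+\delta)^3a(\mu))\le e^{-I(\mu)}$. Thus
$$m_f((1+\delta)^4y)\le m_R(y)\quad\text{for all }y\ge a(\nu).$$
It follows that $f_1=f\,\mathbf 1\{|f|\ge(1+\delta)^4a(\nu)\}$ satisfies $\varphi(f_1)\le(1+\delta)^4\varphi(R)$.

The remainder satisfies
$$|f-f_1|\le c\,a(\nu)\sum_{j\ge0}2^{-2\theta j}\,\mathbf 1\{|f|\ge(1+\delta)a(2^{-j})\}.$$
By (19), and (10) with $\eta=\theta/3$, its norm is $O(a(1)\chi(e^{-\lambda/2}))$ for fixed $\nu$. This is $o(\varphi(R))$ by (11). Hence $\varphi(f)<(1+\delta)^5\varphi(R)$ for small $\varepsilon$, uniformly over the exceptional $f$. ∎

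### Proof of Theorem 1: the lower bound

For each $\mu\in\mathcal G$ reserve a subinterval of $[0,1]$ of length $1/\mu$. When $\nu$ is large these can be taken disjoint. Fill each of them with as many cells of level $\mu$ as possible. Their number $M_\mu$ satisfies $c/(\mu h(\mu))\le M_\mu\le e^\lambda$.

Multiply the bumps by independent variables distributed as $\sigma$, with $\rho=\rho_\mu=\mu^{-1}e^{-I(\mu)}$ at level $\mu$, and add them. By Lemma 2, the resulting random function $f$ lies in $\mathcal F$.

The normalized integrals of the bumps against $dY$ form a sufficient statistic. They are independent, with laws $Q_{\mu,\rho_\mu}$ under the mixture and $\mathcal N(0,1)$ under $\mathbf P_0$. The squared Hellinger distance is subadditive over products, so Lemma 4 bounds it by $4\sum_{\mu\in\mathcal G}\mu^{-1}\le c/\nu$. The total variation distance between the mixture and $\mathbf P_0$ is therefore at most $c\nu^{-1/2}$.

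The number of bumps present at level $\mu$ is binomial. By (9), its mean is at least $c\mu^{-4}e^{\lambda-I(\mu_1)}\ge e^{c\lambda}$. With probability tending to one, all these numbers exceed half their means. On this event, for large $\nu$ and by (9) again,
$$m_f\Big(\frac{a(\mu_j)}{1+\delta}\Big)\ge c\mu_j^{-2}e^{-I(\mu_j)}\ge e^{-I(\mu_{j-1})},\qquad\mu_j\in\mathcal G.$$
Given $\mu\in[4\nu,b]$, choose $j$ with $\mu_{j-1}\le\mu<\mu_{j-2}$. Then $\mu_j\in\mathcal G$, and we obtain $m_f((1+\delta)^{-3}a(\mu))\ge e^{-I(\mu)}$. Consequently, by (11),
$$(1+\delta)^3\varphi(f)\ge\varphi\big(R\,\mathbf 1\{R\ge a(4\nu)\}\big)\ge\varphi(R)-a(4\nu)\chi(e^{-\lambda/2})=(1-o(1))\varphi(R).$$
Every test thus has error at least $1-c\nu^{-1/2}-o(1)$ against $\Lambda((1+\delta)^{-4}\varphi(R))$. ∎

### Proof of Theorem 2

(i) Put $z=(2\lambda+6\ln\lambda)^{1/2}$. Reject if $T^\infty$ does, or if $\sup|Z_{\mu_j}|>z$ for some $\mu_j\in[1/\lambda,b]$. There are $O(\ln\lambda)$ such points, and $h(\mu_j)\ge c\lambda^{-2}e^{-\lambda}$ for each. By (14), the level tends to zero and the width is $O(\sqrt\lambda\ln\lambda)$.

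Suppose that $m_f((1+\delta)^2a(\mu))\ge\lambda^5e^{-J(\mu)}$ for some $\mu\in[1/\lambda,b]$. Let $\mu_j$ be the smallest of these points that is not below $\mu$. Then
$$m_f((1+\delta)a(\mu_j))\ge\lambda^5e^{-J(\mu_j)}\ge4Dh(\mu_j).$$
Since $(z-\mu_j)^2\le(b-\mu_j)^2+6\ln\lambda$, (16) gives $\mathbf E_fV_{\mu_j,z}\ge c\lambda^{3/2}e^{-\lambda}$. By (15),
$$\mathbf P_f(V_{\mu_j,z}=0)\le\frac{4Dh(\mu_j)}{\mathbf E_fV_{\mu_j,z}}\le c\lambda^{-1/2}.$$
The test rejects whenever $V_{\mu_j,z}>0$. Together with Lemma 3(b), this proves (i).

(ii) Put $\mu=sb/(1+\delta)$, and define the constant $\eta>0$ by $J(sb)-J(\mu)=2\eta\lambda$. Fill $[0,1]$ with $M$ cells of level $\mu$. Then $c\lambda^{-1}e^\lambda\le M=o(e^\lambda)$. Apply Lemma 5 to their bumps, with $\rho=e^{-J(\mu)-\eta\lambda}$, so that $\omega=e^{-\eta\lambda}$. Every scan test of width at most $e^{\eta\lambda/4}$ satisfies
$$\bar{\mathbf P}(T=1)\le\mathbf P_0(T=1)+o(1).$$
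Since $M\rho\to\infty$, with prior probability tending to one,
$$m_f\big((1+\delta)^{-2}a(sb)\big)\ge c\rho=ce^{-J(sb)+\eta\lambda}\ge e^{-J(sb)}.$$
As $e^{\eta\lambda/4}$ is a fixed power of $1/\varepsilon$, this proves (ii). ∎

### Proof of Theorem 3

*Lower bound.* For small $\delta$, Lepski and Tsybakov (2000, proof of (5)) construct a finite subset of $\mathcal F$ against which every test has asymptotic error at least $1-\delta$. It consists of translates of a fixed continuous profile, rescaled to height $(1-\delta)A_\varepsilon$ and to width proportional to $h_\varepsilon$. Each of them has norm at least
$$(1-2\delta)A_\varepsilon\chi(ch_\varepsilon)\sim(1-2\delta)A_\varepsilon\chi(h_\varepsilon).$$
Letting $\delta\to0$ gives the lower bound.

*Upper bound.* By (4), there is a test with vanishing error against $\|f\|_\infty\ge(1+\delta)A_\varepsilon$. We supplement it as follows. For each $j\ge0$ with $2^jh_\varepsilon\le1$, divide $[0,1]$ into equal intervals $E$ of length $H\in[2^jh_\varepsilon,2^{j+1}h_\varepsilon]$. On each $E$ take the orthonormal Legendre polynomials $v$ of degree less than $\beta$. Reject if $|\int v\,dY|>3\varepsilon\sqrt{\ln(1/\varepsilon)}$ for one of them.

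There are $O(\varepsilon^{-2})$ statistics, so the level tends to zero. The power tends to one uniformly if some $|\int vf|$ exceeds $4\varepsilon\sqrt{\ln(1/\varepsilon)}=4h_\varepsilon^{\alpha+1/2}$.

Suppose that there is no such $v$, and that $\|f\|_\infty<(1+\delta)A_\varepsilon$. The projection onto polynomials of degree less than $\beta$ on $E$ is bounded in the sup-norm, uniformly in $E$. Taylor's formula and Hölder's inequality therefore give
$$\sup_E|f|\le cA_\varepsilon2^{-j/2}+cH^\alpha\|f^{(\beta)}\|_{\mathbf L_p(E)}.$$
Since $\sum_E\|f^{(\beta)}\|^p_{\mathbf L_p(E)}\le L^p$, the second term exceeds the first on at most $c2^{jp(\alpha+1/2)}$ intervals. With $N=1+p(\alpha+1/2)$ and suitable $c_1,c_2\ge1$, we get
$$m_f(c_1A_\varepsilon2^{-j/2})\le c_22^{Nj}h_\varepsilon.$$
This also holds trivially when $2^jh_\varepsilon>1$. Split $f$ according to these level sets and use (10) with $\eta=1/(4N)$. For each fixed $n$,
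$$\varphi(f)\le(1+\delta)A_\varepsilon\chi(c_22^{Nn}h_\varepsilon)+cA_\varepsilon\sum_{j>n}2^{-j/2}\chi(c_22^{Nj}h_\varepsilon)\le\big(1+\delta+c2^{-n/4}+o(1)\big)A_\varepsilon\chi(h_\varepsilon).$$
Taking $n$ large completes the proof. ∎

## 5. Examples and extensions

For $0<s\le1$ we have $a(sb)=s^{2\theta}A_\varepsilon$, $J(sb)=\lambda(2s-s^2)$ and $I(sb)=\lambda i(s)$. Here $i(s)=\frac12+s^2$ for $s\le\frac12$, and $i(s)=2s-s^2$ for $s\ge\frac12$.

### 5.1. Exponential Orlicz norms

*Proof of Corollary 1.* The fundamental function is $\chi(u)=(\ln(1+1/u))^{-1/k}$, so (S) holds. Put $\Gamma=\max_ss^{2\kappa}/i(s)$. The inequality $\varphi(R)\ge a(sb)\chi(e^{-I(sb)})$ gives
$$\varphi(R)\ge(1-o(1))A_\varepsilon(\Gamma/\lambda)^{1/k}.$$
Conversely, $R(u)^k\le A_\varepsilon^k\Gamma\lambda^{-1}\ln(1/u)$, and $R$ vanishes beyond $e^{-\lambda/2}$. For $r^k=(1+\delta)A_\varepsilon^k\Gamma/\lambda$ and small $\varepsilon$, we thus have
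$$\int_0^1\exp((R/r)^k)\le1+\int_0^{e^{-\lambda/2}}u^{-1/(1+\delta)}du\le2 .$$
Hence $\varphi(R)\sim A_\varepsilon(\Gamma/\lambda)^{1/k}$.

To compute $\Gamma$, note that $si'(s)/i(s)$ increases from $0$ to $2/3$ on $(0,1/2]$ and then decreases to $0$. If $\kappa\ge1/3$, the maximum is therefore at $s=1$, where the value is $1$. If $\kappa<1/3$, there is one further local maximum, at $s^2=\kappa/(2(1-\kappa))$, with value $G(\kappa)$. On $(0,1/3)$ the function $G$ decreases from $2$ to $2^{4/3}/3<1$. This proves the formula for $r_\varepsilon$.

Let $\kappa<1/2$. The alternatives in Theorem 2(ii) have norm at least
$$(1-\delta-o(1))A_\varepsilon\lambda^{-1/k}\big(s^{2\kappa-1}/(2-s)\big)^{1/k}.$$
The last factor is unbounded as $s\to0$, so scans miss the rate.

Let $\kappa>1/2$, and let $f\in\mathcal F$ lie outside the set in Theorem 2(i). Put $r=(1+\delta)^{1+1/k}A_\varepsilon\lambda^{-1/k}$ and $F=|f/r|^k$, so that $F<\lambda/(1+\delta)$. For $1/4\le v\le\lambda/(1+\delta)$, define $s\le1$ by $(1+\delta)v=\lambda s^{2\kappa}$. Then
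$$J(sb)\ge\lambda s\ge\max\big((1+\delta)v,\ c\lambda^{1-1/(2\kappa)}\big),\qquad sb\ge1/\lambda.$$
Since $m_F(v)=m_f((1+\delta)a(sb))$, it follows that $e^vm_F(v)\le\lambda^5\exp(-c\lambda^{1-1/(2\kappa)})$. Hence
$$\int_0^1e^F=1+\int_0^\lambda e^vm_F(v)\,dv\le e^{1/4}+o(1)\le2 .$$
Thus $\varphi(f)\le r$, and the scan tests of Theorem 2(i) attain $r_\varepsilon$. ∎

### 5.2. $\mathbf L_q$ norms with growing $q$

*Proof of Corollary 2.* Here $\chi(u)=u^{1/q}$ satisfies (S). Put
$$r=\max_{0<\mu\le b}a(\mu)e^{-I(\mu)/q}=A_\varepsilon\max_{0<s\le1}\big(s^2e^{-i(s)/x}\big)^\theta.$$
Clearly $\|R\|_q\ge r$. For the converse, write
$$\|R\|_q^q=2\theta q\int_0^ba(\mu)^qe^{-I(\mu)}\frac{d\mu}\mu .$$
The range $\mu\le1$ contributes at most $a(1)^qe^{-\lambda/2}\le e^{1/2}r^q$. The range $1\le\mu\le\min(q,b)$ contributes at most $r^qq\ln q$. For $\mu>q$, comparison with $\mu/2$ by means of (9) gives $a(\mu)^qe^{-I(\mu)}\le r^qe^{\mu-\mu^2/16}$. Altogether $\|R\|_q^q\le cq^2r^q$, so $\|R\|_q\sim r$.

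The derivative of $2\ln s-i(s)/x$ has the sign of $x-s\min(s,1-s)$. Thus the only candidates for the maximum of $s^2e^{-i(s)/x}$ are:

* $s=1$, with value $e^{-1/x}$;
* $s=\sqrt x$ when $x<1/4$, with value $xe^{-1-1/(2x)}$.

The ratio of the second value to the first is $xe^{1/(2x)-1}$. It decreases on $(0,1/4)$ and equals $1$ at $x_1$. This gives the stated radius.

Now fix $x$, and put
$$\bar r=A_\varepsilon\max_{0<s\le1}\big(s^2e^{-(2s-s^2)/x}\big)^\theta\ge r.$$
By Theorem 2(ii), scans of width $\varepsilon^{-o(1)}$ have asymptotic error at least $1$ against $\Lambda((1-\delta)\bar r)$. On the other hand, any $f\in\mathcal F$ outside the set in Theorem 2(i) satisfies
$$\Big(\frac{\|f\|_q}{1+\delta}\Big)^q\le a(1/\lambda)^q+2\theta q\lambda^5\int_{1/\lambda}^ba(\mu)^qe^{-J(\mu)}\frac{d\mu}\mu\le\lambda^7\bar r^{\,q}.$$
Since $\lambda^{7/q}\to1$, $\bar r$ is the exact radius within the class of such scans.

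By the definition of $x_2$, the maximum in $\bar r$ is attained at $s=1$ if and only if $x\ge x_2$. In that case $\bar r=r$. If $x<x_2$, then $\bar r$ strictly exceeds the candidate for $r$ at $s=1$. It also strictly exceeds the candidate at $s=\sqrt x<1/2$, because $J<I$ there. Hence $\bar r/r$ is a constant greater than one. ∎

### 5.3. Comparison with estimation

**Theorem 4.** *In the setting of Corollary 2, put $\mu_*=\min(b,\sqrt{2\theta q})$ and*
$$E_\varepsilon=a(\mu_*)e^{-\mu_*^2/(2q)}=\begin{cases}A_\varepsilon e^{-\theta/x},&x\ge1,\\ A_\varepsilon(x/e)^\theta,&x\le1.\end{cases}$$
*Then $\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf P_f(\|\hat f-f\|_q\ge CE_\varepsilon)$ tends to $0$ if $C>1$ and to $1$ if $C<1$. For fixed $x$, we have $E_\varepsilon=r_\varepsilon$ if $x\ge1$, whereas $E_\varepsilon/r_\varepsilon$ is a constant greater than one if $x<1$.*

*Proof. Upper bound.* Take $\mu=\mu_*$. Use $\hat f_\mu$ on $S_\mu$ and the estimator of Lemma 3(a) elsewhere. By (12) and $1+v\le e^v$,
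$$|\hat f_\mu-f|^q\le\big((1+\delta)a(\mu)\big)^q\exp\big(2\theta q(|X_\mu|/\mu-1)\big).$$
If $\mu^2=2\theta q$, the exponential equals $\exp(\mu|X_\mu|-\mu^2)$. If $\mu=b$, it is at most this quantity on the event $\sup|X_\mu|\le b$, whose probability tends to one by (14).

We have $\mathbf E\exp(\mu|\xi|-\mu^2)\le2e^{-\mu^2/2}$. The boundary intervals have total length at most $cqe^{-\mu^2/2}$, and the error there is $o(a(\mu))$ in probability. By Markov's inequality, $\|\hat f-f\|_q^q\le cq((1+\delta)E_\varepsilon)^q$ with probability tending to one.

*Lower bound.* We adapt the random sign construction of Korostelev (1993). Put $\mu=\mu_*/(1+\delta)$, fill $[0,1]$ with $M$ cells of level $\mu$, and give their bumps independent uniform signs. In each cell, take the interval of length $d_0h(\mu)$ on which the bump is at least $a(\mu)/(1+\delta)$. Guess the sign of the bump by the sign of the integral of $\hat f$ over this interval. By Jensen's inequality, each wrong guess contributes at least $d_0h(\mu)(a(\mu)/(1+\delta))^q$ to $\|\hat f-f\|_q^q$.

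Given $Y$, the signs are independent, and each guess is wrong with probability at least the smaller of the two posterior probabilities. These minima are independent and have mean $\bar\Phi(\mu)$. The number of wrong guesses therefore stochastically dominates a binomial variable with parameters $M$ and $\bar\Phi(\mu)$. Here $M\bar\Phi(\mu)\to\infty$, and $\bar\Phi(\mu)\ge e^{-\mu_*^2/2}$ for small $\varepsilon$. So $\|\hat f-f\|_q^q\ge c((1+\delta)^{-2}E_\varepsilon)^q$ with probability tending to one.

The last assertion follows from Corollary 2 and the inequality $x/e>e^{-1/x}$ for $x<1$. ∎

## References

1. Cai, T.T., Wu, Y.: Optimal detection of sparse mixtures against a given null distribution. IEEE Trans. Inform. Theory **60**, 2217–2232 (2014)
2. Chernozhukov, V., Chetverikov, D., Kato, K.: Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab. Theory Relat. Fields **162**, 47–70 (2015)
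3. Donoho, D.: Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. Probab. Theory Relat. Fields **99**, 145–170 (1994)
4. Donoho, D., Jin, J.: Higher criticism for detecting sparse heterogeneous mixtures. Ann. Statist. **32**, 962–994 (2004)
5. Dümbgen, L., Spokoiny, V.G.: Multiscale testing of qualitative hypotheses. Ann. Statist. **29**, 124–152 (2001)
6. Ingster, Yu.I.: Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. Math. Methods Statist. **2**, 85–114, 171–189, 249–268 (1993)
7. Ingster, Yu.I.: Some problems of hypothesis testing leading to infinitely divisible distributions. Math. Methods Statist. **6**, 47–69 (1997)
8. Ingster, Yu.I., Suslina, I.A.: Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York (2003)
9. Korostelev, A.P.: Asymptotically minimax regression estimator in the uniform norm up to exact constant. Theory Probab. Appl. **38**, 737–743 (1993)
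10. Kou, J., Walther, G.: Large-scale inference with block structure. Ann. Statist. **50** (2022); arXiv:1907.00085
11. Leadbetter, M.R., Lindgren, G., Rootzén, H.: Extremes and Related Properties of Random Sequences and Processes. Springer, New York (1983)
12. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
13. Lepski, O.V.: On asymptotically exact testing of nonparametric hypotheses. CORE Discussion Paper 9329, Université Catholique de Louvain (1993)
14. Lepski, O.V., Tsybakov, A.B.: Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. Probab. Theory Relat. Fields **117**, 17–48 (2000)
15. Mies, F.: Besov-Orlicz moduli of Brownian motion and polygonal partial sum processes. arXiv:2603.25966 (2026)
16. Nazarov, F.: On the maximal perimeter of a convex set in $\mathbf R^n$ with respect to a Gaussian measure. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. **1807**, 169–187. Springer, Berlin (2003)
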